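# Minimum Driver Sets of Kronecker Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of nodes that must be actuated to control the $k$th Kronecker power of a fixed $n$-node network is determined up to a constant factor, for every directed and weighted initiator. A singular initiator forces all but an exponentially small fraction of the nodes to be actuated. For a nonsingular initiator the number is $\Theta(n^kk^{-\delta/2})$, where the integer $\delta$ is read from the eigenvalue ratios and the Jordan form. If the initiator is also connected, this is within a constant factor of the maximum geometric multiplicity. The two quantities are shown to be equal for almost every initiator, with an explicit optimal set. They are asymptotically equal for connected, nonsingular, diagonalizable, vertex-transitive initiators with $\delta\ge1$, and a counterexample shows that their ratio need not tend to one in general. Corresponding results are derived for multi-agent systems on Cartesian powers.

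## 1. Introduction

A central question about a large network is how many of its nodes must be driven to control it. When the edge weights are independent parameters, the question can be treated through matchings [12]. When the weights are fixed, the least number of input signals is the maximum geometric multiplicity $M$ of the topology matrix [22], provided that one signal may be wired to many nodes. If each input acts on a single node, the least number $D$ of driver nodes can be far larger than $M$. It is NP-hard to approximate within a logarithmic factor [18], and explicit analyses concern special topologies such as paths, cycles and grids [14,17].

Kronecker powers of a small initiator are a standard model of the Internet and of social networks [11]. It is therefore natural to ask what the initiator reveals about control of its powers. Controllability criteria were obtained for Cartesian products in [5] and for diagonalizable Kronecker products in [4]. Structural conditions were studied in [6]. The closest work is that of Hao, Wang, Duan and Chen [7], who gave a necessary and sufficient condition for the pair $(A_1\otimes A_2,B_1\otimes B_2)$ with arbitrary factors. Their criterion tests a given input matrix of product form, and leaves open how many drivers a large Kronecker network needs. Corollary 2 below shows that inputs factoring over all $k$ copies of the initiator must occupy a fixed fraction of the nodes. The usual bound obtained by adding geometric multiplicities is no better: for a diagonalizable network it equals the number of nodes.

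In this paper, arbitrary driver sets are allowed, and four results are obtained. First, the order of $D$ is determined for the powers of every initiator, including defective and disconnected ones. In particular, the fraction of drivers tends to zero exactly when the initiator matrix is nonsingular and none of its positive powers is diagonal. Second, an exactly optimal driver set is given for almost every initiator, and for every nonsingular two-node initiator with no diagonal power. Third, $D/M\to1$ is proved for connected, diagonalizable, vertex-transitive initiators whose driver fraction tends to zero, and is disproved for general connected undirected initiators. Finally, the results are transferred to Cartesian powers, including hypercubes, Hamming graphs and tori.

The main idea is to split the state space into single-input systems, one factor at a time. Along a random node, the dimensions of these systems form a martingale, and the node needs an input only if the martingale never reaches zero. An isoperimetric inequality for spectra bounds the probability of this event.

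Section 2 collects notation and known tools, and Section 3 states the problem. Section 4 treats Kronecker powers, Section 5 treats multi-agent systems, and Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th unit column vector. For a word $w=w_1\cdots w_k$, put $e_w=e_{w_1}\otimes\cdots\otimes e_{w_k}$. The *type* of $w\in[n]^k$ is $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ counts the letter $i$. There are $\binom{k}{\mu}=k!/\prod_i\mu_i!$ words of type $\mu$. The $k$-fold Kronecker sum of an $n\times n$ matrix $Y$ is
$$\widehat Y=\sum_{t=1}^k I^{\otimes(t-1)}\otimes Y\otimes I^{\otimes(k-t)}.$$

Vector spaces are complex and finite-dimensional. Given an operator, $\langle\mathcal U\rangle$ denotes the smallest invariant subspace containing the set $\mathcal U$, and $\mathcal U$ is said to *generate* it. Asymptotic notation refers to $k\to\infty$ with the initiator fixed.

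### 2.2 Kronecker Power Network

An *initiator* is a weighted digraph on $[n]$, with self-loops allowed. It is identified with its adjacency matrix $A\in\mathbb R^{n\times n}$. Its $k$th Kronecker power has node set $[n]^k$ and adjacency matrix $A^{\otimes k}$.

The terms *connected* and *component* ignore edge directions. The initiator is *vertex-transitive* if $A$ commutes with a transitive group $\mathcal P$ of permutation matrices.

### 2.3 Useful Lemmas and Definitions

**Definition 1.** For nonsingular $A$, let $\Gamma(A)\subset\mathbb C^*$ be the multiplicative group generated by all ratios $\lambda/\lambda'$ of two eigenvalues of the same component. The *growth index* of $A$ is
$$\delta(A)=\begin{cases}\operatorname{rank}\Gamma(A),&A\text{ diagonalizable},\\ \operatorname{rank}\Gamma(A)+1,&\text{otherwise}.\end{cases}$$
The rank is the largest number of multiplicatively independent elements.

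**Definition 2.** A *cell* is a triple $(W,C,u)$, where $C$ is a nonsingular operator on $W$ and $W=\langle u\rangle$. The case $W=0$ is allowed. The *diagram* of the cell is
$$\Omega=\{(\lambda,h):0\le h<a_\lambda\}\subset\mathbb C^*\times\mathbb Z,$$
where $a_\lambda$ is the multiplicity of $\lambda$ in the minimal polynomial of $C$. Thus $|\Omega|=\dim W$. Pairs are multiplied by $(\lambda,h)(\lambda',h')=(\lambda\lambda',h+h')$.

**Lemma 1** [13]. Let $\Omega\subset\mathbb Z^\delta$ be finite and nonempty. If $b_i$ lines parallel to the $i$th axis meet $\Omega$, then $b_1\cdots b_\delta\ge|\Omega|^{\delta-1}$.

**Lemma 2** (Margulis–Russo formula and Talagrand's inequality [21]). Let $\phi(p)$ be the probability of a nontrivial increasing event of finitely many independent Bernoulli$(p)$ variables, $0<p<1$. Let $I_j$ be the probability that flipping variable $j$ changes the outcome. Then, for an absolute constant $c_0>0$,
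$$\phi'=\sum_jI_j\ \ge\ c_0\,\phi(1-\phi)\log\frac1{\max_jI_j}.$$

**Lemma 3.** Let $G$ be an abelian group of rank $\delta$, generated by a finite set $\Xi$. Let $\xi$ be a product of $k\ge1$ independent $\Xi$-valued random elements.

1. For each $\kappa>0$, some set of at most $K(\kappa)k^{\delta/2}$ elements contains $\xi$ with probability at least $1-\kappa$. The constant $K(\kappa)$ depends only on $\kappa$ and $\Xi$.
2. If all factors have one fixed distribution with support $\Xi\ni1$, then $k^{\delta/2}\max_g\mathbb P(\xi=g)$ has a finite positive limit.

Indeed, $G$ is the product of $\mathbb Z^\delta$ and a finite group, so part 1 follows from Chebyshev's inequality. Part 2 is the local limit theorem [20]. Its Fourier proof covers the finite factor, because the characteristic function has modulus one only at the trivial character.

## 3. Model Formulation

Consider a network with topology matrix $F$, in which each node of a set $S$ receives its own input:
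$$\dot X(t)=FX(t)+B_SU(t),\qquad B_S=[\,e_w\,]_{w\in S}.\tag{1}$$
Call $S$ a *driver set* if (1) is controllable. By the Kalman criterion, this means that $\{e_w:w\in S\}$ generates the state space.

Let $D(F)$ be the least size of a driver set, and let $M(F)$ be the maximum geometric multiplicity of an eigenvalue of $F$. The PBH test gives $D(F)\ge M(F)$. The quantities to be studied are
$$D_k=D(A^{\otimes k}),\qquad M_k=M(A^{\otimes k}).$$

**Remark 1.** Two elementary facts will be used repeatedly.

* **(F1)** If $\mathcal U$ generates $W$ under $C$, and $F$ is nonsingular of order $N$, then the vectors $u\otimes e_i$, $u\in\mathcal U$, $i\in[N]$, generate $W\otimes\mathbb C^N$ under $C\otimes F$. This holds because $(C\otimes F)^t(u\otimes\mathbb C^N)=C^tu\otimes\mathbb C^N$.
* **(F2)** Let $0=W_0\subset\cdots\subset W_r=W$ be invariant subspaces. If the image of $\mathcal U_i\subset W_i$ generates $W_i/W_{i-1}$ for each $i$, then $\bigcup_i\mathcal U_i$ generates $W$.

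## 4. Main Results

The order of $D_k$ is first established for all initiators. Exact and asymptotically exact values are then derived for three classes.

### 4.1 General initiators

Let $(W,C,u)$ be a cell, and let $A$ be nonsingular of order $n$. Let $j_1$ be the smallest node maximizing $\dim\langle u\otimes e_j\rangle$ under $C\otimes A$. List the other nodes increasingly as $j_2,\dots,j_n$. The *child* of the cell at node $j_i$ is
$$\langle u\otimes e_{j_1},\dots,u\otimes e_{j_i}\rangle\big/\langle u\otimes e_{j_1},\dots,u\otimes e_{j_{i-1}}\rangle .$$
It is a cell, generated by the class of $u\otimes e_{j_i}$. By (F1), the dimensions of the $n$ children add up to $n\dim W$. The next lemma shows that one child is substantially larger than this average.

**Lemma 4.** Let $\Omega$ and $\Omega_j$ be the diagrams of $W$ and of $\langle e_j\rangle\subset\mathbb C^n$. Then $\langle u\otimes e_j\rangle$ has diagram $\Omega\Omega_j$. If $\delta$ is an integer with $1\le\delta\le\delta(A)$, and $x=\dim W\ge1$, then the child at $j_1$ has dimension at least $x+x^{1-1/\delta}$.

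**Proof:** A polynomial in $C\otimes A$ commutes with every $C^a\otimes A^b$. It therefore annihilates $u\otimes e_j$ if and only if it annihilates $W\otimes\langle e_j\rangle$.

Consider Jordan blocks of sizes $a,b$ with nonzero eigenvalues $\lambda,\lambda'$. Their Kronecker product, minus $\lambda\lambda'I$, is multiplication by $\lambda'y+\lambda z+yz$ on $\mathbb C[y,z]/(y^a,z^b)$. The $(a+b-2)$th power of this element is
$$\binom{a+b-2}{a-1}(\lambda'y)^{a-1}(\lambda z)^{b-1}\ne0,$$
and the next power vanishes. This pair of blocks thus contributes the points $(\lambda\lambda',h)$ with $0\le h\le a+b-2$, which proves the first assertion.

Let $G$ be the group generated by the quotients $\omega/\omega'$ with $\omega,\omega'$ in a common $\Omega_j$. Let $\Gamma'$ be its projection to $\mathbb C^*$. Since $\langle e_j\rangle$ is supported in one component, $\Gamma'\subset\Gamma(A)$.

Conversely, fix a coset of $\Gamma'$, and let $P$ be the sum of the spectral projectors of $A$ for the eigenvalues in this coset. The eigenvalues of $\langle e_j\rangle$ lie in one coset, so $Pe_j\in\{0,e_j\}$ for every $j$. Thus $P$ is diagonal. As it commutes with $A$, its diagonal is constant on each component. All eigenvalues of a component therefore lie in one coset, and $\Gamma'=\Gamma(A)$.

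If $A$ is diagonalizable, then $G=\Gamma(A)\times\{0\}$. Otherwise the minimal polynomial of some $e_j$ has a repeated root, so $(1,1)\in G$ and $G=\Gamma(A)\times\mathbb Z$. In both cases $G$ has rank $\delta(A)$.

Choose independent elements $g_1,\dots,g_\delta$ among the generating quotients. Let $b_i$ count the cosets of $g_i^{\mathbb Z}$ that meet $\Omega$. Partition $\Omega$ into nonempty pieces $\Omega^{(s)}$ by the cosets of the group generated by $g_1,\dots,g_\delta$. Applying Lemma 1 and the arithmetic–geometric mean inequality to each piece gives
$$\frac1\delta\sum_ib_i\ge\sum_s|\Omega^{(s)}|^{1-1/\delta}\ge x^{1-1/\delta}.$$
Take $i$ with $b_i\ge x^{1-1/\delta}$, and write $g_i=\omega/\omega'$ with $\omega,\omega'\in\Omega_j$. Since $g_i$ has infinite order, each of the $b_i$ cosets contains a point of $\Omega g_i\setminus\Omega$. Hence $|\Omega\Omega_j|\ge|\Omega g_i\cup\Omega|\ge x+b_i$. ∎

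Put
$$q_k=(24n\delta/k)^{\delta/2},$$
with $q_k=1$ when $\delta=0$. The following upper bound allows different factors and is uniform in their weights.

**Theorem 1.** Let $\delta\ge1$ be an integer. Let $A_1,\dots,A_k$ be nonsingular, of orders $n_t\le n$, with $\delta(A_t)\ge\delta$, and put $N=\prod_tn_t$. For every cell $(W,C,u)$, at most $q_kN\dim W$ of the vectors $u\otimes e_w$ suffice to generate $W\otimes\mathbb C^N$ under $C\otimes A_1\otimes\cdots\otimes A_k$. In particular,
$$D(A_1\otimes\cdots\otimes A_k)\le N\,(24n\delta/k)^{\delta/2}.$$

**Proof:** Assign $W$ to the empty word. For a word $v$ of length $t-1$, let $W_{vj}$ be the child of $W_v$ at node $j$ of $A_t$.

For each $t$, the space $W\otimes\mathbb C^{n_1\cdots n_t}$ has a chain of invariant subspaces whose successive quotients are the cells $W_v$, $|v|=t$. The term belonging to $v$ contains $u\otimes e_v$, whose class is the generator of $W_v$. This follows by induction: tensor the chain with $\mathbb C^{n_{t+1}}$, and refine each quotient into its children. By (F2), the vectors $u\otimes e_w$ with $|w|=k$ and $W_w\ne0$ generate the whole space. It remains to count them.

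Choose $w$ uniformly at random, and put $x_t=\dim W_{w_1\cdots w_t}$. Assume $x_0\ge1$. Then $(x_t)$ is a nonnegative integer martingale, absorbed at zero. On $\{x_t>0\}$, the ratio $y=x_{t+1}/x_t$ has conditional mean one. By Lemma 4, with conditional probability at least $1/n$,
$$\sqrt y-1\ge\sqrt{1+x_t^{-1/\delta}}-1\ge(\sqrt2-1)\,x_t^{-1/\delta}.$$
Since $\sqrt y=\frac12(1+y)-\frac12(\sqrt y-1)^2$ and $\frac12(\sqrt2-1)^2>\frac1{12}$,
$$\mathbb E\big[\sqrt{x_{t+1}}\mid w_1\cdots w_t\big]\le\sqrt{x_t}\,\Big(1-\frac{x_t^{-2/\delta}}{12n}\Big).\tag{2}$$

Let $a_t=\mathbb E\sqrt{x_t}/x_0\in(0,1]$. This is the mean of $x_t^{-1/2}$ under the probability measure with density $x_t/x_0$. Jensen's inequality for that measure gives
$$x_0^{-1}\,\mathbb E\big[x_t^{1/2-2/\delta};\,x_t>0\big]\ge a_t^{1+4/\delta}.$$
Thus (2) yields $a_{t+1}\le a_t\big(1-a_t^{4/\delta}/(12n)\big)$. Using $(1-s)^{-4/\delta}\ge1+4s/\delta$, one obtains $a_{t+1}^{-4/\delta}\ge a_t^{-4/\delta}+1/(3n\delta)$. Therefore
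$$\mathbb E\sqrt{x_k}\le x_0\,(3n\delta/k)^{\delta/4}.\tag{3}$$

Let $p_k$ be the supremum of $\mathbb P(x_k>0)/x_0$ over all nonzero cells and all admissible sequences of factors. Then $p_k\le1$, and $p_k$ is nonincreasing. Restarting the process at time $k$ gives
$$\mathbb P(x_{2k}>0)\le\mathbb E\min\{1,p_kx_k\}\le\sqrt{p_k}\;\mathbb E\sqrt{x_k}.$$
By (3), $p_{2k}\le\sqrt{p_k}\,(3n\delta/k)^{\delta/4}$. Induction gives $p_k\le(12n\delta/k)^{\delta/2}$ when $k$ is a power of two. Monotonicity then gives $p_k\le q_k$ for all $k$. The last assertion is the case of the trivial cell $(\mathbb C,1,1)$. ∎

**Remark 2.** The diagrams along a random word are an algebraic counterpart of the evolving sets of Morris and Peres [15]. The square-root potential and the change of measure leading to (3) come from that work, and the doubling step is in the spirit of Nash [16]. The splitting is related to the symmetric chain constructions of [3,8]. The new ingredients are its realization by single-input systems and the growth estimate of Lemma 4.

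For the lower bound, give a Jordan chain $Ab_h=\lambda b_h+b_{h+1}$, with $0\le h<a$ and $b_a=0$, the *labels* $(\lambda,h)$. A tensor product of Jordan basis vectors receives the product of their labels. The eigenvalue zero is allowed here.

**Lemma 5.** For any square matrices $A_t$, the number of Jordan basis tensors with a given label is at most $M(A_1\otimes\cdots\otimes A_k)$. In particular, $M_k\ge\binom k\mu$ for every initiator and every type $\mu$.

**Proof:** Let $V_h$ be spanned by the tensors with labels $(\sigma,h')$, $h'\ge h$. The operator $A_1\otimes\cdots\otimes A_k-\sigma I$ maps $V_h$ into $V_{h+1}$. Its kernel thus has dimension at least $\dim V_h-\dim V_{h+1}$. When the factors are equal, basis tensors of the same type have the same label. ∎

**Theorem 2.** Let $A\in\mathbb R^{n\times n}$ and $k\ge1$.

1. If $A$ has rank $r<n$, then $n^k-r^k\le M_k\le D_k\le n^k$.
2. If $A$ is nonsingular and $\delta=\delta(A)$, then, for a constant $c(A)>0$,
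$$c(A)\,n^kk^{-\delta/2}\le D_k\le q_kn^k.$$
Thus $D_k=\Theta(n^kk^{-\delta/2})$.
3. If $A$ is nonsingular and connected, the same lower bound holds for $M_k$. Thus $D_k=\Theta(M_k)$.

**Proof:** Part 1 follows from $\operatorname{rank}A^{\otimes k}=r^k$. The upper bound in part 2 is Theorem 1 when $\delta\ge1$, and is trivial when $\delta=0$.

Let $A^{(1)},A^{(2)},\dots$ be the components of $A$. After reordering the nodes, $A^{\otimes k}$ is block diagonal with blocks $F=A^{(s_1)}\otimes\cdots\otimes A^{(s_k)}$. Each driver acts only within its own block, so
$$D_k=\sum_FD(F)\ge\sum_FM(F).$$
Choose a Jordan basis tensor of $F$ uniformly at random, and divide the label of each factor by a fixed label of the same component. The resulting elements are independent. They belong to a fixed finite generating set of $\Gamma(A)\times\{0\}$ if $A$ is diagonalizable, and of $\Gamma(A)\times\mathbb Z$ otherwise. This group has rank $\delta$.

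By Lemma 3 with $\kappa=1/2$, some label has probability at least $c(A)k^{-\delta/2}$, where $c(A)=1/(2K(1/2))$. By Lemma 5, $M(F)$ is at least this fraction of the order of $F$. Summing over $F$ proves part 2. For connected $A$ there is only one block, which proves part 3. ∎

**Remark 3.** The driver set $\{w:W_w\ne0\}$ can be queried without forming the network. Each cell is a cyclic subquotient for some $A^{\otimes t}$. Its dimension is at most the degree of the minimal polynomial of $A^{\otimes t}$, hence at most $(t+1)^n$. For fixed $n$, membership of a node is decided by Gaussian elimination along its $k$ cells. The number of exact arithmetic operations is polynomial in $k$, and no eigenvalues are needed.

**Example 1.** The three-node initiator of [7, Example 1] has eigenvalues $12$ and $5$, the latter with a Jordan block of size two. Hence $\delta=2$ and $D_k=\Theta(3^k/k)$. The three-node path with unit weights and a unit self-loop at each node has eigenvalues $1$ and $1\pm\sqrt2$. Since $(1+\sqrt2)(1-\sqrt2)=-1$, it has $\delta=1$ and $D_k=\Theta(3^k/\sqrt k)$.

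**Corollary 1.** $D_k/n^k\to0$ if and only if $A$ is nonsingular and no power $A^m$, $m\ge1$, is diagonal.

**Proof:** Let $A$ be nonsingular. Then $\delta(A)=0$ if and only if some positive power of $A$ is scalar on each component. A diagonal power commutes with $A$, so it is automatically scalar on each component. Now apply Theorem 2. ∎

**Corollary 2.** For each $n\ge2$ there is $c_n>0$ such that every controllable pair $(A^{\otimes k},B_1\otimes\cdots\otimes B_k)$, with $A$ and all $B_t$ having $n$ rows, satisfies $\operatorname{rank}(B_1\otimes\cdots\otimes B_k)\ge c_nn^k$.

**Proof:** Suppose that exactly $m$ of the $B_t$ have rank less than $n$. The pair formed by these $m$ factors is controllable [7, Corollary 1]. There are at most $(m+1)^n$ types, so Lemma 5 gives
$$(n-1)^m\ge M_m\ge n^m/(m+1)^n.$$
This bounds $m$ in terms of $n$. No $B_t$ is zero, so the total rank is at least $n^{k-m}$. ∎

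### 4.2 Generic and two-node initiators

A type $\nu$ is *balanced* if its entries differ by at most one.

**Theorem 3.** For Lebesgue-almost every $A\in\mathbb R^{n\times n}$, and also for almost every real symmetric $A$, the following holds for all $k$. The words of any one balanced type $\nu$ form a minimum driver set, and
$$D_k=M_k=\binom k\nu\sim\frac{n^{k+n/2}}{(2\pi k)^{(n-1)/2}}.$$
No $n$-node initiator has a smaller value of $D_k$.

**Proof:** The lower bound is Lemma 5, and the asymptotic formula is Stirling's. Fix $k$ and $\nu$. Controllability from the words of type $\nu$ means that the sum of the squared maximal minors of the Kalman matrix is nonzero. This sum is a polynomial in $A$. It therefore suffices to find one symmetric example, and then to take a countable union of null sets.

Let $V_\mu$ be the span of the $e_w$ of type $\mu$, with orthogonal projector $P_\mu$. Take $A=R\Lambda R^T$, where $R\in SO(n)$ and $\Lambda$ is diagonal with distinct prime entries. The eigenspaces of $A^{\otimes k}$ are the spaces $R^{\otimes k}V_\mu$. By the PBH test, it is enough that $P_\nu R^{\otimes k}$ be injective on every $V_\mu$.

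For each $\mu$, injectivity is the nonvanishing of a real analytic function on the connected manifold $SO(n)$. It thus suffices to find a suitable $R$ for each $\mu$ separately. For $\mu=\nu$, take $R=I$.

For $\mu\ne\nu$, let $I_+=\{i:\mu_i>\nu_i\}$ and $I_-=\{j:\mu_j<\nu_j\}$. Choose nonnegative integers $f_{ij}$, $(i,j)\in I_+\times I_-$, with row sums $\mu_i-\nu_i$, column sums $\nu_j-\mu_j$, and smallest possible support $\mathcal F$. Then $\mathcal F$ is a forest, since alternately adding and subtracting along a cycle would reduce the support. A matrix supported on a forest is determined by its row and column sums.

Let $L_{ij}$ be the Kronecker sum of $e_je_i^T$. It sends $e_w$ to the sum over all ways of changing one letter $i$ into $j$. The operators $L_{ij}$, $(i,j)\in\mathcal F$, commute because $I_+\cap I_-=\emptyset$. Put
$$R(t)=\exp\Big(t\sum_{(i,j)\in\mathcal F}(e_je_i^T-e_ie_j^T)\Big),$$
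so that $R(t)^{\otimes k}=\exp\big(t\sum_{\mathcal F}(L_{ij}-L_{ji})\big)$.

Passing from type $\mu$ to type $\nu$ takes at least $s=\sum f_{ij}$ changes. With exactly $s$ changes along $\mathcal F$, all of them go from $I_+$ to $I_-$, and edge $(i,j)$ is used $f_{ij}$ times. Hence, on $V_\mu$,
$$P_\nu R(t)^{\otimes k}=t^s\prod_{(i,j)\in\mathcal F}\frac{L_{ij}^{f_{ij}}}{f_{ij}!}+O(t^{s+1})\qquad(t\to0).\tag{4}$$

For $z\in V_\tau$, the commutator of $L_{ji}=L_{ij}^T$ and $L_{ij}$ gives
$$\|L_{ij}z\|^2=\|L_{ji}z\|^2+(\tau_i-\tau_j)\|z\|^2.$$
Thus $L_{ij}$ is injective on $V_\tau$ whenever $\tau_i>\tau_j$. Each factor $L_{ij}$ in (4) is applied at a type with $\tau_i\ge\nu_i+1\ge\nu_j>\tau_j$. The leading coefficient in (4) is therefore injective, and so is the whole map for small $t\ne0$. ∎

For two-node initiators, the genericity assumption can be replaced by an explicit one.

**Theorem 4.** Let $A\in\mathbb R^{2\times2}$ be nonsingular with no diagonal positive power, and number the nodes so that $a_{21}\ne0$. The words in which every prefix has at least as many 1's as 2's form a minimum driver set, and
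$$D_k=M_k=\binom k{\lfloor k/2\rfloor}.$$

**Proof:** Here $\langle e_1\rangle=\mathbb C^2$, so $j_1=1$ at every splitting. Moreover, $\Omega_1=\{\omega,\omega g\}$ with $g$ of infinite order.

Suppose that a cell has diagram $\{\alpha,\alpha g,\dots,\alpha g^{x-1}\}$, $x\ge1$. By Lemma 4, the diagram of its first child is such a progression of length $x+1$. The second child thus has dimension $x-1$, and its diagram is again a progression. Indeed, if $A$ is diagonalizable, the eigenvalues of $C\otimes A$ are those of the first child, with the $x-1$ interior ones repeated. If $A$ is a Jordan block, there is only one eigenvalue.

Starting from the trivial cell, each letter 1 therefore raises the dimension by one and each letter 2 lowers it by one, until zero is reached. The surviving words are those in the statement. The ballot formula counts $\binom k{\lfloor k/2\rfloor}$ of them, which matches Lemma 5. ∎

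**Remark 4.** The norm identity used for Theorem 3 is the familiar $\mathfrak{sl}_2$ argument of Sperner theory [19]. Ballot words also index classical bases for inclusion matrices [2].

### 4.3 Vertex-transitive initiators

Symmetric topologies may have repeated eigenvalues, so Theorem 3 need not apply to them. Nevertheless, the multiplicity bound is asymptotically attained.

For a subspace $E\subset\mathbb C^{[n]^m}$ and $T\subset[n]^m$, let $E_T$ consist of the vectors of $E$ that vanish on $T$. The next lemma adapts the argument of Kudekar et al. [9] for erasure codes, with large stabilizer orbits replacing double transitivity as in [10].

**Lemma 6.** Let $m\ge2$, and let $\mathcal P$ be transitive on $[n]$. Suppose that $E$ is invariant under the letterwise action of $\mathcal P^m$ and under permutations of the $m$ positions. Let $0<\theta\le1$, let $0<\rho,\eta\le\theta/(12n)$, and assume $\dim E\le\rho n^m$. If $T$ contains each word independently with probability $(1+\theta)\rho+2\eta$, then, for an absolute constant $c_1>0$,
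$$\mathbb E\dim E_T\le(2/\theta)\,m^{-c_1\eta}\,n^m.$$

**Proof:** Let $\Delta(p)=\mathbb E\dim E_T$ for sampling probability $p$. Let $h(p)$ be the probability that some vector of $E_{T\setminus\{w\}}$ is nonzero at $w$. By transitivity it does not depend on $w$, so take $w=1\cdots1$. Adding $w$ to $T\setminus\{w\}$ lowers the dimension by one exactly on this event. Hence
$$\Delta'=-n^mh,\qquad\Delta(1)=0,\qquad\int_0^1h\le\rho.$$

Let $h_0(p)$ be the probability of the same event, conditioned on $T$ containing no constant word. Both $h$ and $h_0$ are nonincreasing, and
$$(1-p)^{n-1}h_0\le h\le h_0.$$
Put $p_1=(1+\theta)\rho+\eta\le\theta/(4n)$. Then
$$\rho\ge p_1h(p_1)\ge(1+\theta)(1-\theta/4)\rho\,h_0(p_1)\ge(1+\theta/2)\rho\,h_0(p_1).$$
Thus $h_0/(1-h_0)\le2/\theta$ at $p_1$. If $h_0\equiv0$, there is nothing more to prove.

Otherwise, apply Lemma 2 to $\phi=1-h_0$, whose variables are the nonconstant words. Permutations of positions preserve the event, and each nonconstant word has an orbit of size at least $m$. Hence $\phi'\ge m\max_jI_j$.

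If $\max_jI_j\ge m^{-1/2}$, then $\phi'\ge\sqrt m\ge\log m$. If not, then $\phi'\ge\frac12c_0\phi(1-\phi)\log m$. In either case,
$$\Big(\log\frac{\phi}{1-\phi}\Big)'\ge c_1\log m,\qquad c_1=\min\{1,c_0/2\}.$$
Integration gives $h_0(p_1+\eta)\le(2/\theta)m^{-c_1\eta}$. Finally, $\Delta(p)=n^m\int_p^1h\le n^mh_0(p)$. ∎

**Theorem 5.** Let $A$ be connected, nonsingular, diagonalizable and vertex-transitive, with $\delta=\delta(A)\ge1$. Then $D_k/M_k\to1$.

**Proof:** The ratio $M_k/n^k$ is the largest point probability of a product of $k$ independent eigenvalues, chosen uniformly with multiplicity. Divide each factor by a fixed eigenvalue. Lemma 3 then gives
$$k^{\delta/2}M_k/n^k\to\beta\in(0,\infty).$$

Fix $0<\theta<1/4$, and put $\rho_0=\theta/(12n)$. A constant $\varepsilon\in(0,\theta]$, depending only on $A$ and $\theta$, is chosen below. Let $0<\eta\le\rho_0$. Divide the $k$ factors into three groups of sizes
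$$\ell=\lfloor\varepsilon k\rfloor,\qquad m=k-2\ell,\qquad\ell,$$
and assume that $k$ is large.

*Step 1: splitting.* Split the trivial cell along the first $\ell$ factors. By the proof of Theorem 1, there are at most $q_\ell n^\ell$ nonzero cells $(W_v,C_v,u_v)$. Only these cells are considered below. Their dimensions $x_v$ add up to $n^\ell$. Each $C_v$ is cyclic and diagonalizable, so it has $x_v$ distinct eigenvalues.

Put $\rho_v=x_vM_m/n^m$, and call $v$ *large* if $\rho_v>\rho_0$. A large cell has
$$x_v\ge\rho_0(k/2)^{\delta/2}/(2\beta).$$
By Lemma 3, all but $\theta\rho_0n^\ell$ eigenvalues of $A^{\otimes\ell}$, counted with multiplicity, lie in a set of size at most $K(\theta\rho_0)\ell^{\delta/2}$. Choose $\varepsilon$ so small that this size is at most half of the displayed bound. Then at least half of the eigenvalues of each large cell lie outside the set, so
$$\sum_{v\text{ large}}x_v\le2\theta\rho_0n^\ell.\tag{5}$$

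*Step 2: sampling.* For large $v$, take $T_v=[n]^m$, so that $|T_v|\le x_vM_m/\rho_0$. For every other $v$, sample $T_v\subset[n]^m$ with probability $(1+\theta)\rho_v+2\eta$. By (5),
$$\sum_v\mathbb E|T_v|\le(1+3\theta)n^\ell M_m+2\eta q_\ell n^{\ell+m}.\tag{6}$$
Define
$$R_v=\langle u_v\otimes e_w:w\in T_v\rangle,\qquad Q_v=(W_v\otimes\mathbb C^{n^m})/R_v.$$
By (F1), $Q_v=0$ for large $v$.

For the other $v$, fix an eigenvalue $\sigma$ of $C_v\otimes A^{\otimes m}$. Map each left eigenvector $\psi$ for $\sigma$ to $(\psi(u_v\otimes e_w))_{w\in[n]^m}$. This linear map is injective by (F1). Its image $E$ has dimension at most $x_vM_m=\rho_vn^m$. It has the symmetries required in Lemma 6, because these commute with $A^{\otimes m}$. By diagonalizability, the multiplicity of $\sigma$ in $Q_v$ is $\dim E_{T_v}$.

By Lemma 3, all but $\eta n^{\ell+m}$ eigenvalues of $A^{\otimes(\ell+m)}$ lie in a set of size at most $K(\eta)k^{\delta/2}$. Apply Lemma 6 to each $\sigma$ in this set, and bound the rest by their total multiplicity. Since $q_\ell k^{\delta/2}$ is bounded,
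$$\sum_v\mathbb E\dim Q_v\le n^{\ell+m}\Big(\eta+q_\ell K(\eta)k^{\delta/2}\,\frac2\theta\,m^{-c_1\eta}\Big)=n^{\ell+m}\big(\eta+o(1)\big).\tag{7}$$

*Step 3: completion.* By (F1), $R_v\otimes\mathbb C^{n^\ell}$ is generated by the $|T_v|n^\ell$ vectors $u_v\otimes e_w\otimes e_{w'}$ with $w\in T_v$ and $w'\in[n]^\ell$.

In $Q_v$, adjoining the classes of the vectors $u_v\otimes e_w$ one at a time produces an invariant chain. Its quotients are cells of total dimension $\dim Q_v$. Apply Theorem 1 to each of them with the last $\ell$ factors. At most $q_\ell n^\ell\dim Q_v$ further vectors $u_v\otimes e_w\otimes e_{w'}$ then generate $Q_v\otimes\mathbb C^{n^\ell}$.

By (F2), the corresponding nodes $vww'$ together form a driver set. For every outcome of the sampling,
$$D_k\le n^\ell\sum_v\big(|T_v|+q_\ell\dim Q_v\big).$$
Taking expectations and using (6) and (7) gives
$$D_k/n^k\le(1+3\theta)M_m/n^m+q_\ell\big(3\eta+o(1)\big).$$
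Multiply by $k^{\delta/2}$, let $k\to\infty$, and then let $\eta\to0$. This yields
$$\limsup_{k\to\infty}k^{\delta/2}D_k/n^k\le(1+3\theta)(1-2\theta)^{-\delta/2}\beta.$$
Finally, let $\theta\to0$ and use $D_k\ge M_k$. ∎

### 4.4 A counterexample

Theorems 3–5 might suggest that $D_k/M_k\to1$ for every connected initiator. This fails even for undirected networks.

**Theorem 6.** For every $r\ge2$, there is a connected, symmetric, positive definite initiator of order $n=2r$, with $\delta(A)=1$, such that
$$\liminf_{k\to\infty}D_k/M_k\ge\sqrt r/8.$$

**Proof:** Let $a$ and $b$ be the normalized indicator vectors of the first and last $r$ nodes. Define the Pauli matrices on their span by
$$J_1=ab^T+ba^T,\qquad J_2=\mathrm i(ba^T-ab^T),\qquad J_3=aa^T-bb^T.$$
Put
$$Z=\operatorname{diag}(I_r,-I_r),\qquad Y=Z-J_3,\qquad H=Y+J_1,\qquad A=2I+H.$$
Then $YJ_i=J_iY=0$, and $H$ has eigenvalues $\pm1$, each of multiplicity $r$. The matrix $A$ is connected and has eigenvalues $3$ and $1$. Thus $\delta(A)=1$, $A^{\otimes k}=3^{(kI+\widehat H)/2}$, and
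$$M_k=r^k\binom k{\lfloor k/2\rfloor}\sim n^k\sqrt{2/(\pi k)}.$$

The Casimir operator $J=\widehat J_1^{\,2}+\widehat J_2^{\,2}+\widehat J_3^{\,2}$ is positive semidefinite. It commutes with $\widehat Y$ and with each $\widehat J_i$. Since $\operatorname{tr}J_i=0$ and $\operatorname{tr}J_i^2=2$, its mean eigenvalue is $3k/r$.

Put $s=\sqrt{6k/r}$, and let $\Pi$ be the spectral projector of $J$ for $[0,s^2]$. Markov's inequality gives $\operatorname{rank}\Pi\ge n^k/2$. On the range of $\Pi$, each $\widehat J_i$ has norm at most $s$.

Each $e_w$ is an eigenvector of $\widehat Z$, say with eigenvalue $z$, and $\Pi e_w$ lies in the same eigenspace. Now $\widehat Z=\widehat Y+\widehat J_3$ is a sum of commuting Hermitian operators. Hence $\Pi e_w$ involves only eigenvalues of $\widehat Y$ within $s$ of $z$. The same reasoning for $\widehat H=\widehat Y+\widehat J_1$ shows that it involves only eigenvalues of $\widehat H$ within $2s$ of $z$. These eigenvalues are spaced by two, so
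$$\dim\langle\Pi e_w\rangle\le2s+1.$$
For a driver set $S$, the vectors $\Pi e_w$, $w\in S$, must generate the range of $\Pi$. Therefore $D_k\ge n^k/(4s+2)$, and
$$\liminf_{k\to\infty}D_k/M_k\ge\sqrt{\pi r/192}>\sqrt r/8.\qquad∎$$

**Remark 5.** This example also shows that, for $\delta=1$, the bound $N\sqrt{24n/k}$ of Theorem 1 is optimal up to an absolute constant as $k\to\infty$, for every even $n\ge4$.

## 5. Multi-agent Systems on Cartesian Powers

### 5.1 Problem Statement

Let $L\in\mathbb R^{n\times n}$, $n\ge2$, be the Laplacian of a connected weighted digraph. The Laplacian of its $k$th Cartesian power is $\widehat L$. Scalar agents with diffusive coupling and leader set $S$ obey
$$\dot X=-\widehat LX+B_SU.\tag{8}$$
The least number of leaders that makes (8) controllable is $D(\widehat L)$.

Let $\delta^+$ be the dimension over $\mathbb Q$ of the span of the eigenvalue differences of $L$, increased by one if $L$ is not diagonalizable. Since $L$ is not scalar, $\delta^+\ge1$.

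### 5.2 Minimum Numbers of Leaders

**Corollary 3.** For the system (8), the following statements hold.

1. Both $D(\widehat L)$ and $M(\widehat L)$ are $\Theta(n^kk^{-\delta^+/2})$.
2. If $L$ is diagonalizable and vertex-transitive, then $D(\widehat L)/M(\widehat L)\to1$.
3. If $n=2$, then $D(\widehat L)=\binom k{\lfloor k/2\rfloor}$.

They remain true for any connected real matrix $L$ of order $n\ge2$.

**Proof:** The additive group generated by the eigenvalue differences of $L$ is countable. One can therefore choose $\tau>0$ so that $z\mapsto e^{\tau z}$ is injective on this group. Put $A=e^{\tau L}$. Then $A^{\otimes k}=e^{\tau\widehat L}$.

The exponential is injective on the spectrum of $\widehat L$ and has nonzero derivative. By Hermite interpolation, each of $\widehat L$ and $A^{\otimes k}$ is a polynomial in the other. They thus have the same driver sets and the same maximum geometric multiplicity.

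Taking $k=1$ shows that $A$ and $L$ commute with the same matrices, including coordinate projectors and permutations. Hence $A$ is connected and has the symmetries of $L$. It is diagonalizable exactly when $L$ is, and $\delta(A)=\delta^+$. Theorems 2, 5 and 4 now give the three statements, respectively. ∎

**Example 2.** The $k$-dimensional hypercube needs exactly $\binom k{\lfloor k/2\rfloor}$ leaders. The case $k=3$ was computed in [14], whereas a zero forcing set needs $2^{k-1}$ nodes [1]. The Hamming graph on $[n]^k$ needs $(1+o(1))\max_j\binom kj(n-1)^j$ leaders.

For the cycle of length $n\ge3$, the eigenvalue differences span the field $\mathbb Q(\cos(2\pi/n))$. Hence $\delta^+=\varphi(n)/2$, where $\varphi$ is Euler's function. In the $k$-dimensional tori of side $5$, $6$ and $7$, the least fractions of leaders therefore have orders $k^{-1}$, $k^{-1/2}$ and $k^{-3/2}$, respectively.

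## 6. Conclusions

The minimum number of driver nodes of a Kronecker power network has been determined up to a constant factor for every fixed initiator. For connected initiators, inputs attached to single nodes cost only a bounded factor more than arbitrarily wired inputs, although this factor cannot be bounded independently of the initiator. Exact or asymptotically exact values have been obtained under the hypotheses of Theorems 3–5. By duality, the same results hold for sensor placement.

For a general nonsingular initiator, the existence and value of the limit of $k^{\delta/2}D_k/n^k$ remain open. The control energy required by these small driver sets has not been considered here.
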